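# Optimal Constraint Violation in Distributed Online Optimization with Many Coupled Inequality Constraints and Polynomial-Length Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the smallest cumulative constraint violation in distributed online convex optimization with fixed coupled inequality constraints, for $N$ nodes on a $B$-connected time-varying directed network. We consider randomized algorithms with unlimited local computation and messages of polynomially many bits. Their dynamic regret must be $\mathcal O(N^2B\sqrt T+V_T)$ at every time $T$, where $V_T$ is the weighted variation of the optimal sequence. For normalized problems with Euclidean feasibility margin $\epsilon\ge0$, we prove that the optimal worst-case violation up to time $T$ is
$$\Theta\big(N^2B\,\min\{T^{1/4},\,(N^2B/\epsilon)^{1/3}\}\big),$$
provided that the minimum exceeds a constant multiple of $\sqrt{NB}$. All guarantees are uniform in the number of constraints, which is polynomial in $T$ in the hard instances. The lower bound embeds pointer chasing in linear coupled constraints so that the resulting violations cannot be cancelled later. The matching algorithm uses node labels and knows $N$ and $B$. A push-sum version needs neither and attains the same rates in $T$ up to logarithmic factors.

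## I. Introduction

Distributed online convex optimization (DOCO) models networks whose nodes act before their current costs are known. In applications such as vehicle charging and economic dispatch, the nodes also share resources. This leads to coupled constraints that no node can check alone, so an algorithm is judged by both its regret and its cumulative constraint violation.

Several primal-dual methods handle such constraints [1]–[4]. For unbalanced time-varying networks, the DUST algorithm of Wang, Zhu, Sou and Lu [1] has dynamic regret $\mathcal O(\sqrt T+V_T)$. Its violation is $\mathcal O(T^{3/4})$ in general and $\mathcal O(\sqrt T)$ under Slater's condition. A distinctive feature of [1] is that neither violation bound depends on $V_T$. Smaller bounds are known for a single decision maker. Yu and Neely [5] obtain $\mathcal O(\sqrt T)$ static regret with violation $\mathcal O(T^{1/4})$, or $\mathcal O(1/\epsilon)$ for Slater constant $\epsilon$. Yi et al. [6] extend the $T^{1/4}$ bound to dynamic regret.

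The lower bounds that we know of do not say where these improvements must stop. They concern adversarially changing constraints [7], one particular algorithm [8], or regret in consensus problems [9]. Offline lower bounds such as [10], [11] restrict how iterates are computed or how the data are accessed. In the setting of [1], the constraints never change, each node knows its own part of them completely, and the network has the whole horizon to learn the rest.

In this paper we show that violation must nevertheless accumulate, and we find the rate. The contributions are as follows.

1. We prove that an algorithm with polynomial-length messages and regret $\mathcal O(\sqrt T+V_T)$, uniformly in the number $p$ of constraints, has worst-case violation $\Omega(T^{1/4})$. Two nodes, linear costs and $p=\mathcal O(T^3)$ linear coupled constraints suffice.
2. We determine the dependence on the network and on the Euclidean feasibility margin $\epsilon$. Without a margin the network factor is $N^2B$, whereas the constants in [1] are exponential in $NB$. With a small margin, the best horizon-independent bound is proportional to $\epsilon^{-1/3}$.
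3. We match these bounds when the nodes have labels and know $N$ and $B$. With only the information and message format of DUST, we reduce its violation bounds to $\mathcal O(T^{1/4}\log^2T)$ and, under Slater's condition, to a power of $\log T$. This version loses a factor $\log^2T$ in the $\sqrt T$ term of the regret.

Section II states the problem. Sections III and IV develop the hard instances and the algorithm, and Section V gives the bounds. Section VI evaluates DUST on an example, and Section VII concludes. Proofs are in the Appendix.

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. Inequalities, maxima and the positive part $[\cdot]_+$ act componentwise.

## II. Problem Formulation

There are $N\ge2$ nodes, which communicate at time $t$ over a directed graph $\mathcal G_t$.

**Assumption 1.** For some integer $B\ge 1$ and all $k\ge0$, the union of $\mathcal G_{kB+1},\dots,\mathcal G_{(k+1)B}$ is strongly connected.

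Node $i$ privately knows a set $X_i\subset\mathbb R^{d_i}$ and a map $g_i:X_i\to\mathbb R^p$. Let $X=X_1\times\dots\times X_N$. The problem at time $t$ is
$$\min_{\mathbf x\in X}\ f_t(\mathbf x):=\sum_{i}f_{i,t}(x_i)\quad\text{subject to}\quad g(\mathbf x):=\sum_i g_i(x_i)\le0. \tag{1}$$
At time $t$, node $i$ chooses $x_{i,t}\in X_i$, observes $f_{i,t}$, sends messages to its out-neighbors, and then receives those of its in-neighbors. An *instance* consists of the sets, constraints and costs, all fixed in advance. We normalize the constants of [1] to one.

**Assumption 2.** Problem (1) is feasible, and for all $i$ and $t$:

1. $X_i$ is compact and convex, with diameter at most $1$.
2. $f_{i,t}$ is convex, with subgradients $\partial f_{i,t}$ of norm at most $1$ on $X_i$.
3. $g_i$ is componentwise convex and $1$-Lipschitz, and $\|g_i\|\le1$ on $X_i$.

Let $\mathbf x_t^*$ solve (1), with the same choice at times that have the same costs. The dynamic regret and the constraint violation are
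$$\operatorname{Reg}(T)=\sum_{t=1}^T\big(f_t(\mathbf x_t)-f_t(\mathbf x_t^*)\big),\qquad \operatorname{Reg}^c(T)=\Big\|\Big[\sum_{t=1}^Tg(\mathbf x_t)\Big]_+\Big\|.$$
We also set
$$P_T=\sum_{t=1}^T\sum_i\|x^*_{i,t+1}-x^*_{i,t}\|,\qquad V_T=\sum_{t=1}^T\sqrt t\sum_i\|x^*_{i,t+1}-x^*_{i,t}\|,\qquad \Lambda=N^2B.$$

An instance has *margin* $\epsilon$ if, for every $y\in\mathbb R^p$ with $\|y\|\le\epsilon$, some $\mathbf x\in X$ satisfies $g(\mathbf x)\le y$. Thus the Euclidean distance to infeasibility is at least $\epsilon$. Every instance has margin $0$, and always $\epsilon\le N$. The Slater condition $g(\hat{\mathbf x})\le-\epsilon\mathbf 1$ of [1] implies margin $\epsilon$. Conversely, margin $\epsilon$ implies that condition with constant $\epsilon/\sqrt p$.

Some limit on communication is needed, since otherwise the nodes could distribute all pairs $(X_i,g_i)$ within $NB$ steps. We impose a weak one. An algorithm has *polynomial communication* if, for some integer $\nu\ge1$ that may depend on $N$ and $B$, each message sent at time $t$ has at most $(t+p+\max_id_i)^\nu$ bits. The nodes may share randomness, know the whole graph sequence, and compute without limit. This covers DUST and methods that exchange Hessians, when numbers are sent with polynomially many digits.

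## III. Hard Instance Development

We divide time into $K$ phases. In each phase the costs request one of many tasks, and performing that task feasibly requires following a long chain of pointers held alternately at the two ends of the network. There are too many tasks to prepare in advance, and a phase is too short to follow the chain. The main difficulty is that $\operatorname{Reg}^c$ lets violations at different times cancel. We prevent this by placing all failed attempts on the same side of one hidden hyperplane.

Fix $\nu$, integers $K\ge1$ and $T\ge2KNB$, and $0\le\epsilon\le N/32$.

**Network.** The nodes form the path $1,2,\dots,N$. All its edges are present in both directions when $B$ divides $t$, and none is present otherwise. Let $n_0=\lceil N/4\rceil$, and let $\mathcal V_A$ and $\mathcal V_B$ be the first and last $n_0$ nodes. Put
$$\sigma=(N-2n_0+1)B\in[NB/4,\,NB],\qquad L=2\lfloor T/(2K\sigma)\rfloor .$$
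Starting at time $1$, a *stage* consists of $\sigma$ consecutive times and a *phase* of $L$ consecutive stages. The number $L\ge2$ is even, and $T/2\le KL\sigma\le T$.

**Nearly orthogonal vectors.** Let $r=6\nu+10$, let $q$ be the smallest prime with $q\ge32rT^2/K$, and set $p=q^2$ and $n=q^{3\nu+5}$. Then $q\ge T$ and $q\ge32rKL^2$.

We use the polynomial designs of [12]. To each polynomial of degree at most $r$ over $\mathbb F_q$, assign the indicator of its graph in $\mathbb F_q^2$, divided by $\sqrt q$. This gives $q^{r+1}$ nonnegative unit vectors in $\mathbb R^p$ with pairwise inner products at most
$$\rho:=r/q\le1/(32KL^2). \tag{2}$$
Since $K(L+1)n^2\le q^{r+1}$, we can select distinct vectors $e_{k,s}$ and $e_{k,s,j,u}$ for all $k\in[K]$, $j\in[L]$ and $s,u\in[n]$.

**Tasks and words.** A *task* is a pair $(k,s)\in[K]\times[n]$. It has tables $\phi_{k,s,j}:[n]\to[n]$ for $j\in[L]$. All table entries are independent and uniform. Let $\mathsf A$ collect the tables with odd $j$, and $\mathsf B$ those with even $j$.

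A *word* of task $(k,s)$ is a tuple $\omega=(k,s,u_1,\dots,u_L)$ with $u_j\in[n]$. Put $u_0=1$. The word is an *A-word* if $u_j=\phi_{k,s,j}(u_{j-1})$ for all odd $j$, and a *B-word* if this holds for all even $j$. Each task has exactly one word of both kinds, its *true word*. Define
$$\psi(\omega)=\frac1{\sqrt L}\sum_{j=1}^L(-1)^{j+1}e_{k,s,j,u_j}.$$
By (2), $\|\psi(\omega)\|^2\le1+L\rho\le2$.

**Local data.** For $i\in\mathcal V_A$, write $x=(x',x'')\in\mathbb R^p\times\mathbb R^p$ and set
$$X_i=\operatorname{conv}\big\{\tfrac14(e_{k,s},\psi(\omega)):\ \omega\text{ is an A-word of some task }(k,s)\big\},\qquad g_i(x)=x''.$$
For $i\in\mathcal V_B$, set
$$X_i=\operatorname{conv}\big\{-\tfrac14\psi(\omega):\ \omega\text{ is a B-word}\big\}+\{y:\|y\|\le\epsilon/n_0\},\qquad g_i(x)=x.$$
The remaining nodes have $X_i=\{0\}$ and $g_i=0$.

Draw $s_1,\dots,s_K$ uniformly from $[n]$, independently of each other and of the tables. During phase $k$, each node in $\mathcal V_A$ has cost $f_{i,t}(x)=-\langle e_{k,s_k},x'\rangle$. All other costs are zero. The costs of phase $K$ persist after it ends.

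Each $X_i$ lies in the ball of radius $1/2$ about the origin. If all nodes of both groups use the same true word, the ball terms let $g$ take any value of norm at most $\epsilon$. Hence Assumptions 1 and 2 hold, with margin $\epsilon$. The costs change at most $K-1$ times, so $P_T\le NK$.

## IV. Algorithm Development

Our algorithm keeps the form of DUST's primal step. For the dual variable it uses the virtual queue of Yu and Neely [5]. As in [13], several communication steps separate consecutive updates. We add a truncation of the queue between epochs. It keeps the regret small when the step size drops, and it eventually becomes inactive if the margin is positive.

Epoch $m=0,1,\dots$ consists of $J=2^m$ *blocks* of $D_m$ times each, where $D_m\le D_{m+1}\le4D_m$. Its length is $T_m=2^mD_m$, and it uses
$$\alpha=T_m^{-1/2},\qquad\zeta=4^{-m}/40.$$
Within an epoch we index variables by blocks. Node $i$ enters block $k$ with a decision $x_{i,k}$ and a queue $\mu_{i,k-1}\ge0$. Write $\bar\mu_k=\frac1N\sum_i\mu_{i,k}$ and $h_k=g(\mathbf x_k)/N$.

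**Algorithm 1.** Start from any $x_{i,1}\in X_i$ and $\mu_{i,0}=0$. In block $k=1,\dots,J$ of each epoch, node $i$ does the following.

1. It plays $x_{i,k}$ throughout the block, and lets $\ell_{i,k}$ be the sum of $\partial f_{i,t}(x_{i,k})$ over the block.
2. During the block, it computes estimates $\hat\mu_i\ge0$ and $\hat h_i$ such that
$$\|\hat\mu_i-\bar\mu_{k-1}\|\le\zeta,\qquad\|\hat h_i-h_k\|\le\zeta. \tag{3}$$
3. It sets $\mu_{i,k}=\max\{\hat\mu_i+\hat h_i,-\hat h_i\}$ and $\lambda_{i,k}=\mu_{i,k}+\hat h_i$, both nonnegative, and
$$x_{i,k+1}=\arg\min_{x\in X_i}\big\{\alpha\langle\ell_{i,k},x\rangle+\langle\lambda_{i,k},g_i(x)\rangle+\|x-x_{i,k}\|^2\big\}. \tag{4}$$

The next epoch starts from $x_{i,J+1}$ and from $\mu_{i,J}$, which is scaled down to norm $7$ if its norm is larger.

Step 2 has two implementations.

*Flooding.* Suppose that the nodes have distinct labels in $[N]$ and know $N$ and $B$. Take $D_m=NB$. Each node rounds the entries of $\mu_{i,k-1}$ and $g_i(x_{i,k})$ toward zero, to multiples of $\zeta/\sqrt p$. The nodes forward all labeled pairs that they have seen in the block, and average them at its end.

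*Push-sum* [14]. Suppose, as in [1], that each node knows only its outgoing weights in a column stochastic matrix $W_t$. The entries of $W_t$ are at least $a>0$ on edges and on the diagonal, and zero elsewhere. Take $D_m=(m+1)^2$. In each block, run push-sum on the pairs $(\mu_{i,k-1},g_i(x_{i,k}))$, starting from unit weights. Each message has $2p+1$ real numbers, as in DUST.

## V. Dynamic Regret and Constraint Violation Bounds

We begin with two lemmas on the instances of Section III. Let $z_{k,1},\dots,z_{k,L}$ be the letters of the true word of task $(k,s_k)$, and let
$$v=\sum_{k=1}^K\sum_{j=1}^Le_{k,s_k,j,z_{k,j}}\ \ge0.$$

**Lemma 1.** We have $\|v\|\le\sqrt{2KL}$. Moreover, $\sqrt L\langle v,\psi(\omega)\rangle$ is

- at most $1/32$ for every B-word;
- at least $-1/32$ for every A-word;
- at least $1-1/32$ for every A-word of a task $(k,s_k)$ with $u_L\ne z_{k,L}$.

*Proof.* See Appendix A.

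Thus a wrong last letter produces violation in the direction $v$, and no word offsets more than a small fraction of it. The next lemma shows that the last letter is usually wrong.

For $i\in\mathcal V_A$, express $x_{i,t}$ as a convex combination of the points defining $X_i$, by a rule that depends only on $x_{i,t}$ and $\mathsf A$. For $t$ in phase $k$, let $w_{i,t}$ be the total weight on words of task $(k,s_k)$. Let $w'_{i,t}$ be the part of this weight on words with $u_L=z_{k,L}$.

**Lemma 2.** For every deterministic algorithm with polynomial communication of exponent $\nu$, we have $\mathbb E\,w'_{i,t}\le1/8$ for all $i\in\mathcal V_A$ and $t\le KL\sigma$.

*Proof.* See Appendix B.

The proof adapts the pointer chasing argument of Nisan and Wigderson [15], in the information-theoretic form discussed by Yehudayoff [16], to allow a long exchange before the task is revealed. Transferring such bounds to networks is also a known technique [17].

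**Theorem 1.** Let $N\ge2$, $B,K\ge1$, $T\ge2KNB$ and $0\le\epsilon\le N/32$. On the network of Section III, every algorithm with polynomial communication has an instance for which
$$\mathbb E\operatorname{Reg}(T)\ge\frac{NT}{80}\qquad\text{or}\qquad\mathbb E\operatorname{Reg}^c(T)\ge\frac{\Lambda\sqrt K}{400}-\epsilon T .$$
The instance satisfies Assumption 2 and has linear $f_{i,t}$ and $g_i$, margin $\epsilon$, $P_T\le NK$, and $p=\mathcal O(\nu^2T^4/K^2)$.

*Proof.* See Appendix C.

A regret bound of the type in [1] excludes the first alternative for $K$ up to order $\sqrt T$. This gives the main lower bound. Let
$$M=\min\{T^{1/4},(\Lambda/\epsilon)^{1/3}\},$$
with $M=T^{1/4}$ when $\epsilon=0$.

**Theorem 2.** For every $C\ge1$ there are $c,c'>0$, depending only on $C$, with the following property. Suppose that an algorithm with polynomial communication on the network of Section III satisfies
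$$\mathbb E\operatorname{Reg}(t)\le C(\Lambda\sqrt t+V_t)\quad\text{for all }t\ge 1 \tag{5}$$
on all instances that obey Assumption 2 and have margin $\epsilon$. If $M\ge c'\sqrt{NB}$, then on one such instance
$$\max_{t\le T}\mathbb E\operatorname{Reg}^c(t)\ge c\,\Lambda M .$$

*Proof.* See Appendix D.

The proof shows that $\Lambda\sqrt t$ in (5) can be replaced by any $o(t)$ function that is independent of the instance. Only the threshold on $M$ changes, so exponential network constants in this term do not help. Theorem 1 also applies to other regret guarantees. For fixed $N$ and $B$, taking $\epsilon=0$ and $K$ a small multiple of $T$ shows that regret $\mathcal O(\sqrt{T(1+P_T)})$, uniformly in $p$, forces worst-case violation $\Omega(\sqrt T)$. The exponents $1/4$ and $1/2$ are those of the two centralized upper bounds in [6].

We now analyze Algorithm 1. Within an epoch, define
$$Q_k=\max\{\bar\mu_{k-1}+h_k,-h_k\},\qquad\lambda_k=Q_k+h_k,\qquad\Phi_k=\tfrac12\|Q_k\|^2-\tfrac12\|h_k\|^2 .$$
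Since $Q_k\ge|h_k|$, both $\lambda_k$ and $\Phi_k$ are nonnegative. Let $U_k(\mathbf u)=\|\mathbf x_k-\mathbf u\|^2/N\in[0,1]$ and $\beta=\alpha D_m$.

**Lemma 3.** Under Assumption 2 and (3), for $1\le k<J$ and $\mathbf u\in X$,
$$\begin{aligned}\Phi_{k+1}-\Phi_k&+\tfrac12\|Q_{k+1}-Q_k\|^2+\tfrac1{2N}\|\mathbf x_{k+1}-\mathbf x_k\|^2+\tfrac\alpha N\langle\ell_k,\mathbf x_{k+1}-\mathbf u\rangle\\ &\le\tfrac1N\langle\lambda_k,g(\mathbf u)\rangle+U_k(\mathbf u)-U_{k+1}(\mathbf u)+\tfrac1J .\end{aligned} \tag{6}$$

*Proof.* See Appendix E.

Lemma 3 is an inexact form of the drift inequality in [5], with the term $\|Q_{k+1}-Q_k\|^2$ retained. We need that term because a Euclidean margin supplies a different comparison point for each direction of the queue. In the next lemma, it pays for changing the point whenever the queue turns.

**Lemma 4.** Suppose in addition that the margin is $\epsilon>0$, and let
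$$R\ge\max\{4,\ 12\beta N/\epsilon,\ 9\beta^{1/4}(N/\epsilon)^{1/2}\}.$$
If $1\le k\le l\le J$ and $\|Q_j\|\ge R$ for all $k\le j<l$, then $\Phi_l\le\Phi_k+6-\beta(l-k)$.

*Proof.* See Appendix F.

**Theorem 3.** Suppose that Assumption 2 and (3) hold, and that the instance has margin $\epsilon\ge0$. For any $T$, let $D$ be the block length at time $T$. Then, with absolute implied constants, Algorithm 1 satisfies
$$\operatorname{Reg}(T)\le\mathcal O(ND\sqrt T)+9V_T,\qquad\operatorname{Reg}^c(T)=\mathcal O\big(ND\min\{T^{1/4},(ND/\epsilon)^{1/3}\}\big).$$

*Proof.* See Appendix G.

**Corollary 1.** Let Assumptions 1 and 2 hold, with margin $\epsilon\ge0$, and let $T\ge2$.

1. With flooding, messages at time $t$ have $\mathcal O(Np\log(Npt))$ bits. With absolute constants,
$$\operatorname{Reg}(T)\le\mathcal O(\Lambda\sqrt T)+9V_T,\qquad\max_{t\le T}\operatorname{Reg}^c(t)=\mathcal O(\Lambda M).$$
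2. With push-sum, and with constants depending only on $N$, $B$ and $a$,
$$\operatorname{Reg}(T)\le\mathcal O(\sqrt T\log^2T)+9V_T,\qquad\operatorname{Reg}^c(T)=\mathcal O\big(\min\{T^{1/4}\log^2T,\ \epsilon^{-1/3}\log^{8/3}T\}\big).$$

*Proof.* See Appendix H.

The flooding version satisfies the hypotheses of Theorem 2 with an absolute constant $C$. Hence $\Theta(\Lambda M)$ is the optimal violation, jointly in $N$, $B$, $T$ and $\epsilon$, whenever $M\ge c'\sqrt{NB}$. Neither version uses $T$, $V_T$ or $\epsilon$.

**Remark 1.** The lower bounds concern guarantees that are uniform in $p$, as ours are, and make no claim for fixed $p$ as $T\to\infty$. The constants printed in [1] contain factors $\sqrt p$ from its consensus estimates, although its leading $T^{3/4}$ term does not. Also, the exponent $1/3$ is optimal for the Euclidean margin. The upper bounds remain valid when $\epsilon$ is the componentwise Slater constant of [1], but we do not prove optimality for that parameter.

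## VI. Analytical Example

The following example shows that a sharper analysis of DUST itself could not give the rate $T^{1/4}$. Take doubly stochastic weights and identical nodes with
$$X_i=[0,1],\qquad f_{i,t}(x)=-x,\qquad g_i(x)=\gamma x,\qquad\gamma=T^{-1/4},\qquad x_{i,1}=1.$$
The only feasible point is $0$, so $V_T=0$. With the parameters of [1], every node of DUST follows
$$x_{t+1}=\arg\min_{x\in[0,1]}\{(\gamma\mu_t-\sqrt t)x+t(x-x_t)^2\},\qquad\mu_{t+1}=\mu_t+\gamma x_{t+1},\qquad\mu_1=0.$$
For $t\le T$ we have $\gamma\mu_t\le(t-1)/\sqrt T\le\sqrt t$. Therefore $x_t=1$ throughout, and $\operatorname{Reg}^c(T)=NT^{3/4}$.

## VII. Conclusion

For polynomial-length messages and guarantees uniform in the number of constraints, the violation exponent $3/4$ of [1] can be lowered to $1/4$ at the same regret order, and no further. A small Euclidean margin $\epsilon$ stops the growth at a level proportional to $\epsilon^{-1/3}$. Both rates come with their optimal dependence on $N$ and $B$. We have not determined the optimal dependence on $p$, or whether the logarithms in the push-sum version can be removed.

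## Appendix

### A. Proof of Lemma 1

By (2), $\|v\|^2\le KL+(KL)^2\rho\le2KL$.

Let $\omega=(k,s,u_1,\dots,u_L)$. Expanding $\sqrt L\langle v,\psi(\omega)\rangle$ gives $KL^2$ signed inner products. Those between distinct vectors contribute at most $KL^2\rho\le1/32$ in absolute value. Let $\chi$ be the sum of the others.

If $s\ne s_k$, then $\chi=0$. If $s=s_k$, let $I_j$ be the indicator of $u_j=z_{k,j}$, and let $I_0=1$. Since $L$ is even,
$$\chi=\sum_{j=1}^L(-1)^{j+1}I_j=1-I_L+\sum_{j\text{ odd}}(I_j-I_{j-1})=-\sum_{j\text{ even}}(I_j-I_{j-1}),$$
where the sums run over $j\in[L]$. Whenever $u_j=\phi_{k,s,j}(u_{j-1})$, we have $I_j\ge I_{j-1}$. Hence $\chi\ge1-I_L$ for A-words and $\chi\le0$ for B-words. ∎

### B. Proof of Lemma 2

*Reduction to two parties.* Alice holds $\mathsf A$ and simulates $\mathcal V_A$. Bob holds $\mathsf B$ and simulates $\mathcal V_B$. Both learn $s_k$ when phase $k$ begins. After each stage, Alice announces all messages that node $n_0$ sent to node $n_0+1$ in it. Bob announces those that node $N-n_0+1$ sent to node $N-n_0$.

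The groups are at distance $N-2n_0+1$. A stage has exactly that many times with edges, and the last of them is its final time. So nothing sent by one group in a stage can affect the decisions or messages of the other in that stage. The middle nodes have no private data.

Consequently, Alice's announcement and decisions in a stage are functions of $\mathsf A$, the task indices revealed so far, and the announcements of earlier stages. The same holds for Bob with $\mathsf B$.

*Histories.* Fix a phase $k$ and the values $s_{k'}$ for $k'\ne k$. Write $s=s_k$ and $z_j=z_{k,j}$. Let $\Pi$ consist of all announcements before phase $k$, and let $\mathcal H_0=(\Pi,s)$. Obtain $\mathcal H_j$ from $\mathcal H_{j-1}$ by appending the two announcements of stage $j$ of the phase and the letter $z_j$.

Apart from the independent index $s$, every item in a history is a function of earlier items and of just one of $\mathsf A,\mathsf B$. Revealing such an item preserves the conditional independence of $\mathsf A$ and $\mathsf B$, and leaves the conditional law of the other input unchanged. In particular, $\mathsf A$ and $\mathsf B$ are independent given $\mathcal H_j$.

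A message has at most $b=(T+3p)^\nu\le q^{3\nu}$ bits, and at most $2T$ messages are announced. Thus any part of $\mathcal H_{L-1}$ has entropy, in nats, at most
$$2T(b+1)\ln2+L\ln n\le3q^{3\nu+1}+q^3\le H:=q^{3\nu+2}.$$

*An information inequality.* Let $\operatorname{tv}(Y\mid Z)$ be the total variation distance between the conditional law of $Y$ given $Z$ and the uniform law on $[n]$. Suppose that $Y_1,\dots,Y_n$ are independent and uniform, and that $Z$ has entropy at most $H$. Then $\sum_uI(Y_u;Z)\le I(Y_1,\dots,Y_n;Z)\le H$. The inequalities of Pinsker and Jensen give
$$\frac1n\sum_{u}\mathbb E\operatorname{tv}(Y_u\mid Z)\le\sqrt{\frac H{2n}}\le q^{-3/2}. \tag{7}$$

*Induction.* Put $\Delta_j=\mathbb E\operatorname{tv}(z_{j+1}\mid\mathcal H_j)$. The index $s$ is uniform and independent of $(\mathsf A,\mathsf B,\Pi)$. Applying (7) to $Y_u=\phi_{k,u,1}(1)$ and $Z=\Pi$ therefore gives $\Delta_0\le q^{-3/2}$.

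Let $0\le j\le L-2$, and suppose that $j+1$ is odd. The other case is symmetric. Let $Z$ be $\mathcal H_j$ together with Bob's announcement in stage $j+1$. Since $z_{j+1}$ is a function of $(\mathcal H_j,\mathsf A)$, its law given $Z$ equals its law given $\mathcal H_j$.

Passing from $Z$ to $\mathcal H_{j+1}$ reveals only functions of $(Z,\mathsf A)$, so it does not change the conditional law of $\mathsf B$. Hence
$$\Delta_{j+1}=\mathbb E\,F_Z(z_{j+1}),\qquad F_Z(u):=\operatorname{tv}(\phi_{k,s,j+2}(u)\mid Z)\in[0,1].$$
Replacing the conditional law of $z_{j+1}$ by the uniform law changes this expectation by at most $\Delta_j$. The variables $\phi_{k,s,j+2}(u)$, $u\in[n]$, are independent and uniform, so (7) yields $\Delta_{j+1}\le\Delta_j+q^{-3/2}$. Since $L\le\sqrt q$, we obtain $\Delta_{L-1}\le1/q$.

*The last letter.* For $t$ in phase $k$, let $\pi(u)$ be the weight that $x_{i,t}$ places on words of task $(k,s)$ with last letter $u$. Then $\sum_u\pi(u)\le1$, and $\pi$ is a function of $(\mathcal H_{L-1},\mathsf A)$. Since $L$ is even, $z_L$ is a function of $(\mathcal H_{L-1},\mathsf B)$. Conditional independence gives
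$$\mathbb E\,w'_{i,t}=\mathbb E\,\pi(z_L)\le1/n+\Delta_{L-1}\le2/q\le1/8.\qquad∎$$

### C. Proof of Theorem 1

First let the algorithm be deterministic. Unmarked sums run over $i\in\mathcal V_A$ and $t\le KL\sigma$. The number of such pairs is
$$S=n_0KL\sigma\ge n_0T/2\ge NT/8.$$

The cost of each node in $\mathcal V_A$ is at least $-1/4$, and the true word of the requested task attains this value feasibly. So the regret at every time is nonnegative. Moreover,
$$f_{i,t}(x_{i,t})+\tfrac14\ge\tfrac14(1-\rho)(1-w_{i,t})\ge\tfrac15(1-w_{i,t}),$$
which gives
$$5\operatorname{Reg}(T)\ge S-\sum w_{i,t}. \tag{8}$$

Apply Lemma 1 to all $2n_0$ nodes of the two groups at all $T$ times. The ball terms have total norm at most $\epsilon T$, so
$$\Big\langle v,\sum_{t=1}^Tg(\mathbf x_t)\Big\rangle\ge\frac1{4\sqrt L}\Big(\sum(w_{i,t}-w'_{i,t})-\frac{2n_0T}{32}\Big)-\epsilon T\|v\|.$$
Since $v\ge0$, the left side is at most $\|v\|\operatorname{Reg}^c(T)$. Using $\|v\|\le\sqrt{2KL}$ and $n_0T\le2S$, we get
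$$4L\sqrt{2K}\big(\operatorname{Reg}^c(T)+\epsilon T\big)\ge\sum(w_{i,t}-w'_{i,t})-S/8. \tag{9}$$

Adding (8) and (9) and using Lemma 2 gives
$$5\,\mathbb E\operatorname{Reg}(T)+4L\sqrt{2K}\big(\mathbb E\operatorname{Reg}^c(T)+\epsilon T\big)\ge3S/4.$$
This extends to randomized algorithms by averaging over the random seed. If $\mathbb E\operatorname{Reg}(T)<NT/80\le S/10$, then
$$\mathbb E\operatorname{Reg}^c(T)+\epsilon T\ge\frac{S}{16L\sqrt{2K}}=\frac{n_0\sigma\sqrt K}{16\sqrt2}\ge\frac{\Lambda\sqrt K}{400}.$$
So one of the two alternatives holds on average over the instances, and hence for some instance. The bound on $p$ follows from Bertrand's postulate. ∎

### D. Proof of Theorem 2

Set
$$c_1=\frac1{8000\sqrt C},\qquad t=\big\lfloor(c_1/2)^{4/3}M^4\big\rfloor\le T,\qquad K=\Big\lfloor\frac{\sqrt t}{200C}\Big\rfloor.$$
If $c'$ is large enough in terms of $C$, then $\sqrt t\ge200CNB$ and $\epsilon\le\Lambda/M^3\le N/32$. It follows that $K\ge\sqrt t/(400C)$ and $2KNB\le t$.

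Apply Theorem 1 with horizon $t$. Its instance has $V_t\le NK\sqrt t$, so (5) gives
$$\mathbb E\operatorname{Reg}(t)\le Nt/200+Nt/200<Nt/80.$$
The second alternative therefore holds. Since $\epsilon t^{3/4}\le c_1\epsilon M^3/2\le c_1\Lambda/2$,
$$\mathbb E\operatorname{Reg}^c(t)\ge c_1\Lambda t^{1/4}-\epsilon t\ge\tfrac12c_1\Lambda t^{1/4}\ge c\,\Lambda M.$$
The instance has $p=\mathcal O(\nu^2C^2t^3)$. ∎

### E. Proof of Lemma 3

By (3), $\|\mu_{i,k}-Q_k\|\le2\zeta$, $\|\bar\mu_k-Q_k\|\le2\zeta$ and $\|\lambda_{i,k}-\lambda_k\|\le3\zeta$. Also $0\le Q_k\le\bar\mu_{k-1}+|h_k|$, $\|\bar\mu_0\|\le7$ and $\|h_k\|\le1$. Hence
$$\|Q_1\|\le8,\qquad\|Q_{k+1}\|\le\|Q_k\|+1.05. \tag{10}$$

In each coordinate, either $\lambda_{k+1}$ or $Q_{k+1}-\bar\mu_k-h_{k+1}$ vanishes. Therefore
$$\langle\lambda_{k+1},Q_{k+1}-Q_k-h_{k+1}\rangle=\langle\lambda_{k+1},\bar\mu_k-Q_k\rangle\le2\zeta(9+1.05k).$$
The left side equals $\langle Q_{k+1},Q_{k+1}-Q_k\rangle-\langle h_{k+1},h_{k+1}-h_k\rangle-\langle\lambda_k,h_{k+1}\rangle$. Thus
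$$\Phi_{k+1}-\Phi_k+\tfrac12\|Q_{k+1}-Q_k\|^2\le\langle\lambda_k,h_{k+1}\rangle+\tfrac12\|h_{k+1}-h_k\|^2+2\zeta(9+1.05k). \tag{11}$$

The objective in (4) is $2$-strongly convex. Compare its minimizer with $u_i$, average over $i$, and replace $\lambda_{i,k}$ by $\lambda_k$ at a cost of at most $6\zeta$. This gives
$$\begin{aligned}\tfrac\alpha N\langle\ell_k,\mathbf x_{k+1}-\mathbf u\rangle&+\langle\lambda_k,h_{k+1}\rangle+\tfrac1N\|\mathbf x_{k+1}-\mathbf x_k\|^2\\&\le\tfrac1N\langle\lambda_k,g(\mathbf u)\rangle+U_k(\mathbf u)-U_{k+1}(\mathbf u)+6\zeta.\end{aligned} \tag{12}$$

Add (11) and (12). The Lipschitz property gives $\|h_{k+1}-h_k\|^2\le\|\mathbf x_{k+1}-\mathbf x_k\|^2/N$, and the errors total at most $27J\zeta\le1/J$. ∎

### F. Proof of Lemma 4

Fix a feasible $\mathbf u^0$. Put $\Psi_j=\Phi_j+U_j(\mathbf u^0)$ and $\theta=12\beta N/(\epsilon R)\le1$. Split $[k,l]$ into consecutive segments. A segment starting at $s<l$ ends at the first $s'>s$ for which $\|Q_{s'}-Q_s\|\ge R/2$ or $s'=l$.

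Consider one segment, and let $y=Q_s/\|Q_s\|$. The margin provides $\hat{\mathbf u}\in X$ with $g(\hat{\mathbf u})\le-\epsilon y$. The point $\mathbf u=(1-\theta)\mathbf u^0+\theta\hat{\mathbf u}$ then satisfies
$$g(\mathbf u)\le-\theta\epsilon y,\qquad|U_j(\mathbf u)-U_j(\mathbf u^0)|\le2\theta .$$
For $s\le j<s'$ we have $\langle\lambda_j,y\rangle\ge R-R/2-1\ge R/4$. Since $\lambda_j\ge0$, it follows that $\frac1N\langle\lambda_j,g(\mathbf u)\rangle\le-3\beta$.

The term containing $\ell_j$ in (6) has absolute value at most $\beta$. Sum (6) over the segment and write $\kappa=s'-s$. The Cauchy–Schwarz inequality gives
$$\Psi_{s'}-\Psi_s\le4\theta-2\kappa\beta+\frac\kappa J-\frac{\|Q_{s'}-Q_s\|^2}{2\kappa}.$$
For every segment except possibly the last,
$$\kappa\beta+\frac{\|Q_{s'}-Q_s\|^2}{2\kappa}\ge\kappa\beta+\frac{R^2}{8\kappa}\ge R\sqrt{\beta/2}\ge4\theta,$$
where the final step uses $R^2\ge81\sqrt\beta\,N/\epsilon$.

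Summing over the segments gives $\Psi_l-\Psi_k\le4\theta+1-\beta(l-k)$. The claim follows from $\theta\le1$ and $0\le U_j\le1$. ∎

### G. Proof of Theorem 3

Each time contributes at most $N$ to either performance measure. So epoch $0$ contributes at most $ND$, and we may assume that $T$ lies in an epoch $\bar m\ge1$. We have $2T_m\le T_{m+1}\le8T_m$, and each time $t$ in an epoch $m\ge1$ satisfies $T_m\le8t$.

*Regret.* Consider the part of an epoch $m\ge1$ up to time $T$. Suppose that it meets $l$ blocks, and let $P$ be the part of $P_T$ arising from its times. The last of these blocks contributes at most $ND_m$.

For $k<l$, let $\mathbf u^k$ be the optimal solution at the first time of block $k$. Then $\langle\lambda_k,g(\mathbf u^k)\rangle\le0$. Also
$$\alpha\langle\ell_k,\mathbf x_k-\mathbf x_{k+1}\rangle\le\tfrac12\|\mathbf x_{k+1}-\mathbf x_k\|^2+\tfrac12\alpha^2ND_m^2 .$$
Therefore (6) gives
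$$\langle\ell_k,\mathbf x_k-\mathbf u^k\rangle\le\frac N\alpha\Big(\Phi_k-\Phi_{k+1}+U_k(\mathbf u^k)-U_{k+1}(\mathbf u^k)+\frac1J\Big)+\frac{\alpha ND_m^2}2 .$$
We have $\Phi_1\le32$ and $N|U_k(\mathbf u)-U_k(\mathbf u')|\le2\sum_i\|u_i-u_i'\|$. So the sum over $k<l$ is at most $\sqrt{T_m}(34N+2P+ND_m/2)$.

By convexity, this bounds the regret against the points $\mathbf u^k$. Replacing them by $\mathbf x_t^*$ adds at most $D_mP$. If $D_m\le\sqrt{T_m}$, the regret in the epoch is therefore at most
$$36ND_m\sqrt{T_m}+3\sqrt{T_m}\,P .$$
If $D_m>\sqrt{T_m}$, the same bound follows from the trivial estimate $NT_m$. Summing over the epochs, with $3\sqrt{T_m}\le9\sqrt t$, proves the regret bound.

*Violation in terms of the queue.* The definition of $Q_k$ gives
$$h_k\le\bar\mu_k-\bar\mu_{k-1}+(Q_k-\bar\mu_k),$$
where the last term has norm at most $2\zeta$. Multiply by $ND_m$ and sum over all complete blocks. Let $\delta_m$ be the vector removed from the average queue by the truncation after epoch $m$, so that $0\le\delta_m\le\bar\mu_J$.

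After telescoping, the initial average queue of epoch $m\ge1$ has coefficient $N(D_{m-1}-D_m)\le0$ and can be dropped. The estimation errors and an incomplete last block contribute at most $2ND$ in norm. Hence
$$\operatorname{Reg}^c(T)\le ND\Big(\|\bar\mu_{\rm last}\|+\sum_{m<\bar m}\|\delta_m\|+2\Big), \tag{13}$$
where $\bar\mu_{\rm last}$ is the latest average queue of epoch $\bar m$. Each epoch contributes at most $7+\max_k\|Q_k\|$ to the bracket.

*The bound $T^{1/4}$.* Sum (6) with a fixed feasible $\mathbf u$. Since $\beta J=\sqrt{T_m}$, we get $\Phi_l\le34+\sqrt{T_m}$, and thus
$$\|Q_l\|\le\sqrt{2\Phi_l+1}\le9T_m^{1/4}. \tag{14}$$
These bounds grow geometrically in $m$, so the bracket in (13) is $\mathcal O(T^{1/4})$.

*The bound with a margin.* Let $\epsilon>0$ and $\tau=(ND/\epsilon)^{4/3}\ge1$. By (14), the epochs with $T_m<\tau$ contribute $\mathcal O(\tau^{1/4})$ in total. For the other epochs $m\le\bar m$, the inequality $\beta\le D/\sqrt{T_m}$ shows that Lemma 4 applies with
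$$R_m=\max\{4,\ 12\tau^{3/8}T_m^{-1/8}\}.$$

Given $l\le J$, take the least $k\le l$ such that $\|Q_j\|\ge R_m$ for all $k\le j<l$. By (10), either $k=1$ and $\|Q_k\|\le8$, or $\|Q_k\|\le R_m+1.05$. Lemma 4 gives
$$\|Q_l\|^2\le\|Q_k\|^2+13=\mathcal O(R_m^2).$$
While $R_m>4$, it decreases geometrically from a value at most $12\tau^{1/4}$. These epochs also contribute $\mathcal O(\tau^{1/4})$.

An epoch with $R_m=4$ contributes $\mathcal O(1)$. Suppose also that $13\le m<\bar m$, and take $l=J$. The case $k=1$ is impossible, because Lemma 4 would give $\Phi_J\le38-\sqrt{T_m}/2<0$. Hence $\|Q_J\|^2\le5.05^2+13$, so $\|\mu_{i,J}\|<7$ for all $i$, and $\delta_m=0$.

Thus at most $14$ epochs with $R_m=4$ contribute anything. The bracket in (13) is $\mathcal O(\tau^{1/4})=\mathcal O((ND/\epsilon)^{1/3})$. ∎

### H. Proof of Corollary 1

Any $NB$ consecutive times contain $N-1$ complete windows of Assumption 1. In each window, a forwarded item reaches a new node unless all nodes already have it. So every node reaches every other within $NB$ steps.

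*Flooding.* Every node receives all rounded pairs, and therefore (3) holds. In epoch $m$ the entries are $\mathcal O(2^m)$ by (10), and $2^m\le t$. Each entry thus takes $\mathcal O(\log(2pt))$ bits. Apply Theorem 3 with $D=NB$.

*Push-sum.* Let $c_j$ be the current weight of node $j$, and let $y_j$ be its current ratio estimate. Then $\sum_jc_j=N$, and $\frac1N\sum_jc_jy_j$ is the exact average. Each step replaces the estimates by convex combinations of them. In particular $\hat\mu_i\ge0$, $\|\hat h_i\|\le1$ and, by induction, $\|\mu_{i,k}\|\le7+k$.

A product $W$ of $NB$ consecutive mixing matrices has all entries at least $a^{NB}$. The estimate after these steps is
$$\frac{\sum_jW_{ij}c_jy_j}{\sum_jW_{ij}c_j},$$
in which $y_j$ has coefficient at least $a^{NB}c_j/N$. Hence the largest distance to the average shrinks by a factor $1-a^{NB}$ every $NB$ steps. The error at the end of a block is at most
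$$2(7+2^m)(1-a^{NB})^{\lfloor(m+1)^2/(NB)\rfloor}.$$
This is at most $\zeta$ for all $m\ge m_0$, where $m_0$ depends only on $N$, $B$ and $a$.

The epochs before $m_0$ contribute a constant to both measures. Appendix G applies from epoch $m_0$ onward, because it requires only that the initial queues be nonnegative and of norm at most $7$. Substituting $D=\mathcal O(\log^2T)$ completes the proof. ∎
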